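# Sample Size Required by Threshold Methods for Ordinal Regression on a Fine Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold methods for ordinal regression are often applied to labels obtained by rounding a continuous quantity. We ask how the sample size $n$ must grow when the rounding is refined, so that the number $K$ of labels increases. For adjacent-categories logit data on a finite input space, the three standard learning procedures give three different answers. An all-threshold loss is consistent whenever $n\to\infty$. An immediate-threshold loss with non-ordered bias parameters is consistent if and only if $n/K^{3/2}\to\infty$. Ordering the bias parameters lowers the exponent into $[2/3,1)$. For a generic two-point distribution we determine this exponent: it is one of $2/3,3/4,4/5,\ldots$, selected by a birthday problem. The results hold for a class of smooth losses that includes the logistic, exponential, smoothed-hinge and squared-hinge losses.

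## 1 Introduction

*Ordinal regression* predicts one of $K$ ordered labels. The label is often a rounded continuous quantity, and then $K$ is the analyst's choice. The same ages can be recorded in decades, years or days.

*Threshold methods* fit a *one-dimensional transformation* (*1DT*) of the input together with $K-1$ *bias parameters*, and cut the range of the 1DT into labels. Yamasaki and Tanaka (2024) compared three learning procedures: an *all-threshold* loss with ordered biases (AT-O), and an *immediate-threshold* loss with non-ordered (IT-N) or ordered (IT-O) biases. With smooth losses, the three had nearly equal approximation errors in simulations. On age data with 26 to 55 labels, however, the IT procedures had larger absolute errors. That paper pointed to overlapping biases as a possible weakness of IT-O, and left the estimation error to future work.

We ask whether refining the scale makes learning harder. One might expect not, since a finer label carries more information. The answer turns out to depend on the procedure.

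| Procedure | Sample size needed for consistency |
|---|---|
| AT-O | $n\to\infty$, however large $K$ is |
| IT-O | $n\gg K^{2/3}$ is necessary, and $n\ge K^{1-\eta}$ suffices for some $\eta>0$ |
| IT-N | $n\gg K^{3/2}$ is necessary and sufficient |

Thus IT-O can succeed when almost every label is unobserved, whereas IT-N fails even with order $\sqrt K$ observations of each label. Section 2 formulates the problem, Section 3 states the results, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Preparation

### 2.1 Formulation of Ordinal Data on a Fine Scale

Write $[K]=\{1,\ldots,K\}$. Fix $N\ge2$, positive probabilities $\pi_x=\Pr(X=x)$ for $x\in[N]$, numbers $\theta_1<\cdots<\theta_N$ with sum zero, and a Lipschitz function $\psi:[0,1]\to\mathbb R$. For each $K$, let

$$p_x(y):=\Pr(Y=y\mid X=x)\propto\exp\{\theta_xy/K-\psi(y/K)\},\qquad y\in[K].\tag{1}$$

This is the *adjacent-categories logit* model with 1DT $\theta_x/K$. It is unimodal when $\psi$ is convex. The simulated distributions H, M and A of Yamasaki and Tanaka (2024) are instances with $K=10$.

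We observe $n=n(K)$ independent copies $(X_i,Y_i)$. All limits are taken as $K\to\infty$, and we always assume $n\to\infty$.

The pair $(X,Y/K)$ converges to a pair $(X,Z)$ in which $Z$ has conditional density $\nu_x(z)\propto e^{\theta_xz-\psi(z)}$ on $[0,1]$. Put $\nu=\sum_x\pi_x\nu_x$, $r=(\pi_x\nu_x/\nu)_{x\in[N]}$ and $\Omega=\operatorname{diag}(r)-rr^\top$. The matrices

$$\Sigma=\int_0^1\nu(z)\Omega(z)\,dz,\qquad \Gamma=\int_0^1\Omega(z)\,dz$$

vanish on constant vectors and are positive definite on vectors with sum zero. We write $\Sigma^+$ for the pseudo-inverse.

### 2.2 Formulation of Threshold Methods

#### 2.2.1 Learning Procedure

Throughout, $\varphi:\mathbb R\to[0,\infty)$ is convex, non-increasing and differentiable, and is twice continuously differentiable near $0$ with $\varphi''(0)>0$. Put $g=-\varphi'$ and $g_0=g(0)>0$. The AT and IT losses (Rennie and Srebro, 2005; Chu and Keerthi, 2005) are

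$$\phi_{\rm at}(u,b,y)=\sum_{k<y}\varphi(u-b_k)+\sum_{k\ge y}\varphi(b_k-u),\qquad \phi_{\rm it}(u,b,y)=\varphi(u-b_{y-1})+\varphi(b_y-u),$$

where terms with a bias index outside $[K-1]$ are omitted.

A 1DT is a vector $a\in\mathbb R^N$. A learned 1DT $\hat a$ is a minimizer of

$$R(a)=\inf_{b\in\mathcal B}\sum_{i=1}^n\phi(a_{X_i},b,Y_i).$$

Here $\mathcal B=\mathbb R^{K-1}$ for IT-N, and $\mathcal B=\{b:b_1\le\cdots\le b_{K-1}\}$ for AT-O and IT-O. The infimum lets biases next to unobserved labels diverge. The function $R$ is finite and convex, and is unchanged when a constant is added to $a$.

#### 2.2.2 Labeling Procedure

Fix the task loss $\ell(k,y)=|k-y|^p$ with $p\in\{1,2\}$. The classifier is $\hat f(x)=1+\sum_{k=1}^{K-1}\mathbb 1(\hat a_x\ge\hat t_k)$, where $\hat t$ minimizes the empirical task risk (Yamasaki, 2023). Its excess risk on the unit scale is

$$\mathcal E=K^{-p}\Bigl\{\mathbb E\,\ell(\hat f(X),Y)-\min_f\mathbb E\,\ell(f(X),Y)\Bigr\},$$

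with expectations over a new pair $(X,Y)$. We take the worst $(\hat a,\hat t)$ if there are several, and set $\mathcal E=1$ if $R$ has no minimizer. A procedure is *consistent* if $\mathcal E\to0$ in probability.

Let $S$ be the event that $R$ has a minimizer and that every minimizer satisfies $a_1<\cdots<a_N$.

**Lemma 1.** *A procedure is consistent if and only if $\Pr(S)\to1$.*

Our negative results therefore say that the inputs are put in the wrong order. No other choice of thresholds can repair this.

### 2.3 Research Objectives and Related Works

We seek the sequences $n(K)$ for which each procedure is consistent.

Pedregosa et al. (2017) and Yamasaki and Tanaka (2024) study population minimizers. Theorem 5 of the latter shows that logistic and exponential IT-N recover the 1DT of (1), up to scale, for every $K$. For these losses the failure shown below is thus purely one of estimation. Lin and Li (2006) and Agarwal (2008) prove generalization bounds, which are upper bounds and cannot show that a sample size is necessary. Li et al. (2023) prove consistency of cumulative-link likelihood methods for continuous outcomes censored at both ends. This is the closest precedent for our AT result.

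An IT loss compares only neighboring labels, as do ratio matching (Hyvärinen, 2007) and local scoring rules (Dawid et al., 2012). Koehler et al. (2023) show that the related score matching estimator is inefficient when the distribution has a sparse cut. Our densities are bounded away from zero and infinity. The difficulty here comes from the growing number of biases, and is closer to the incidental-parameter problem of Neyman and Scott (1948). We know of no earlier result that separates the three procedures by sample size.

## 3 Analyses

### 3.1 All-Threshold (AT) Loss

**Theorem 1.** *AT-O is consistent for every sequence $n\to\infty$.*

The theorem does not require the data to follow the cumulative model associated with $\varphi$. It also shows that the lower bounds below are properties of the IT procedures, and not of the statistical problem.

### 3.2 Immediate-Threshold (IT) Loss

#### 3.2.1 Non-Ordered Bias Parameters

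**Theorem 2.** *For IT-N, the following hold.*

- **(a1)** *It is consistent if and only if $n/K^{3/2}\to\infty$.*
- **(a2)** *Let $n/K^{3/2}\to\gamma\in(0,\infty]$. With probability tending to one a minimizer exists, and any minimizer with sum zero satisfies*
$$\frac{2\varphi''(0)}{g_0}K\hat a\ \Rightarrow\ \mathcal N\Bigl(\theta,\ \frac1{2\gamma^2}\Sigma^+\Gamma\Sigma^+\Bigr).$$
- **(a3)** *If $N=2$ and $n=o(K^{3/2})$, then $\limsup\Pr(S)\le1/2$.*

The limit in (a2) does not involve $\varphi$, so changing the smooth loss does not improve even the constant. By (a3), below the critical size IT-N orders two inputs no better than a coin toss.

The exponent has a simple source. Let $\lambda=n/K$ be large. The gradient of $R$ at zero has mean of order $\lambda$. Its noise would cancel between neighboring labels if their counts were equal. The counts fluctuate, and each label leaves a variance of order one. The signal therefore dominates exactly when $\lambda\gg\sqrt K$.

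#### 3.2.2 Ordered Bias Parameters

For $x<N$ define

$$\Delta_x=\sum_{x'>x}\{r_{x'}(1)-r_{x'}(0)\}\in(0,1),\qquad \Delta=\max_{x<N}\Delta_x,\qquad m=\lceil1/\Delta\rceil\ge2.$$

The number $\Delta$ measures how much the distribution of the input differs between the two ends of the scale.

**Theorem 3.** *For IT-O, the following hold.*

- **(b1)** *There is $\eta>0$, depending only on $(\pi,\theta,\psi,\varphi)$, such that it is consistent whenever $n\ge K^{1-\eta}$.*
- **(b2)** *It is consistent only if $n/K^{m/(m+1)}\to\infty$.*
- **(b3)** *If $N=2$ and $1/\Delta$ is not an integer, it is consistent if and only if $n/K^{m/(m+1)}\to\infty$.*

The size $K^{m/(m+1)}$ is where $m+1$ observations begin to share a label. In a sparse sample, the two observations with the extreme labels can contribute one unit of misleading gradient. Labels shared by $j$ observations contribute at most $(j-1)\Delta$ units in the right direction. So the procedure has to wait for ties with $(j-1)\Delta\ge1$.

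**Example 1.** Let $N=2$, $\pi=(1/2,1/2)$, $\psi=0$ and $\theta=(-t,t)$. The data are unimodal, and $\Delta=\tanh(t/2)$. For $t=2,\,1,\,1/2$, the critical sizes of IT-O are $K^{2/3}$, $K^{3/4}$ and $K^{5/6}$, respectively. That of IT-N is $K^{3/2}$ in all three cases.

Since $m\to\infty$ as $t\to0$ in this example, (b1) and (b2) give the following.

**Corollary 1.** *IT-O is consistent for every distribution of the form (1) if and only if $\liminf\log n/\log K\ge1$.*

The negative results do not come from taking the worst minimizer. Except for IT-N with $n=O(K)$, the proofs give an event of non-vanishing probability on which every correctly ordered 1DT has larger $R$ than the constant one. In that remaining case they show that $R(a)$ and $R(-a)$, as random functions up to additive constants, have asymptotically the same law.

## 4 Conclusion and Future Works

Refining the scale separates three procedures that look alike at the population level. AT-O needs no growth of $n$ relative to $K$, IT-O needs a power of $K$ below one, and IT-N needs $K^{3/2}$. The order constraint, which may increase the approximation error through overlap, thus reduces the required sample size by a factor larger than $\sqrt K$.

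We have not determined the exact IT-O exponent for $N\ge3$ or for integer $1/\Delta$. Piecewise-linear losses, regularization and continuous inputs are also open. Our results agree in direction with the advantage of AT losses seen on age data, but they do not cover the neural networks used there.

## A Proofs of Theorems

### Notation and Auxiliary Results

Positive constants $c,C$ depend only on $(\pi,\theta,\psi,\varphi)$, and $C_\epsilon$ may also depend on $\epsilon$. Their values change between occurrences. "Whp" means with probability tending to one. We pass to subsequences freely.

*Group $x$* consists of the observations with $X_i=x$. Its true and empirical label distribution functions are $F_x$ and $\hat F_x$. Let $n_y$ and $n_{x,y}$ count label $y$ in the whole sample and in group $x$. Let $y_-$ and $y_+$ be the smallest and largest observed labels. Put

$$\lambda=n/K,\qquad M=\max_yn_y,\qquad I=\{y_-,\ldots,y_+-1\},\qquad \rho(a)=\max_xa_x-\min_xa_x,$$

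$$q_k=\min\{k,K-k\}/K,\qquad \mu_k=\min\bigl\{\#\{i:Y_i\le k\},\ \#\{i:Y_i>k\}\bigr\},$$

$$\Lambda=1+\max_{y>y_-}\frac{(n_y-1)_+}{\#\{i:Y_i<y\}}+\max_{y<y_+}\frac{(n_y-1)_+}{\#\{i:Y_i>y\}}.$$

The function $g$ is continuous, non-negative and non-increasing, with $g(+\infty)=0$. Also $g(-u)>g_0>g(u)$ for $u>0$, and $\varphi(-\infty)=\infty$. From (1),

$$c/K\le p_x(y)\le C/K,\qquad |\log p_x(y)-\log p_x(y')|\le C|y-y'|/K.\tag{2}$$

**Lemma 2.** *For each $\epsilon>0$ and all large $K$, the following hold together with probability at least $1-\epsilon$.*

- **(c1)** *Each group has at least $cn$ labels $\le K/4$ and at least $cn$ labels $>3K/4$.*
- **(c2)** *$n\{\hat F_x(k)-\hat F_{x+1}(k)\}\ge c\max\{nq_k,\mu_k\}-C_\epsilon$ for all $x<N$ and $k<K$.*
- **(c3)** *$\Lambda\le C_\epsilon$.*

*Proof.* Statement (c1) follows from (2) and Chebyshev's inequality. Next,

$$F_x(k)-F_{x+1}(k)=\sum_{y\le k<y'}p_{x+1}(y)p_x(y')\bigl\{e^{(\theta_{x+1}-\theta_x)(y'-y)/K}-1\bigr\}\ge\frac c{K^3}\sum_{y\le k<y'}(y'-y)\ge cq_k.$$

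We use a standard ratio bound (cf. Wellner, 1978). If $G$ is the empirical distribution function of $l$ uniform variables, then $G(t)/t$ is a reverse martingale. Doob's inequality gives $\Pr(\sup_{t\ge L/l}|G(t)/t-1|>\delta)\le1/(L\delta^2)$. By monotonicity of $G$, for each fixed $\delta>0$,

$$\sup_t\{|G(t)-t|-\delta t\}=O_P(1/l).$$

Apply this through the quantile transform, from both ends, to each group and to the whole sample. It gives $|\hat F_x(k)-F_x(k)|\le C\delta q_k+C_\epsilon/n$ and $\mu_k\le Cnq_k+C_\epsilon$. A small $\delta$ yields (c2).

Let $F$ be the distribution function of $Y$. For $y>y_-$, the same bound and (2) give

$$n_y\le2nF(y)+C_\epsilon\le CnF(y-1)+C_\epsilon\le C_\epsilon\,\#\{i:Y_i<y\}.$$

The other end is symmetric, which proves (c3). ∎

Call the sequence $n(K)$ *sparse* if $\limsup\log n/\log K<1$.

**Lemma 3.** *Fix an integer $j\ge2$ and $\delta>0$.*

- **(d1)** *If $K\lambda^j\to\infty$, any given set of at least $\delta K$ labels contains whp a label with $n_y\ge j$.*
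- **(d2)** *If $K\lambda^j=O(1)$, then $\liminf\Pr(M<j)>0$.*
- **(d3)** *For a sparse sequence, $M=O_P(1)$, and $n_{y_-}=n_{y_+}=1$ whp. Moreover $y_-/K\to0$, $y_+/K\to1$ and $\Lambda\to1$ in probability.*

*Proof.* Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the probability that several counts all lie below given levels, or all lie above them, is at most the product of the individual probabilities. Since $\Pr(n_y\ge j)\ge c_j\min\{1,\lambda^j\}$ with $c_j>0$, this proves (d1).

For (d2), take a Poisson sample size with mean $2n$, which exceeds $n$ whp. The counts are then independent, and all are below $j$ with probability at least $\{1-(C\lambda)^j\}^K$.

For (d3), $\Pr(M\ge j')\le K(C\lambda)^{j'}\to0$ for a large fixed $j'$. Now fix $L$. The first $\lfloor L/\lambda\rfloor=o(K)$ labels receive a binomial number of observations with mean at least $cL$. They contain a repeated label with probability at most $CL\lambda\to0$. The same holds for the last labels. Letting $L\to\infty$ gives the limits of $y_\pm/K$, and shows that the number of observations on either side of a repeated label tends to infinity, uniformly over such labels. The remaining claims follow. ∎

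For the IT procedures we put $T=-\nabla R(0)$ and $T_{>x}=\sum_{x'>x}T_{x'}$. This gradient can be computed with the biases held at values optimal for $a=0$, possibly infinite. Indeed, doing so gives a differentiable function that dominates the convex function $R$ and equals it at $0$.

**Lemma 4.** *If $T_{>x}<0$ for all $x<N$, then $S$ fails. If $N=2$, $T_2>0$ and $R$ has a minimizer, then $S$ holds.*

*Proof.* Translation invariance gives $\sum_xT_x=0$. By convexity,

$$R(a)-R(0)\ge-\langle T,a\rangle=-\sum_{x<N}(a_{x+1}-a_x)T_{>x}.$$

In the first case this is positive for every strictly increasing $a$. In the second it is non-negative whenever $a_2\le a_1$, while $0$ is not a minimizer. ∎

### Proof of Lemma 1

The function $L_x(z)=\int|z-z'|^p\nu_x(z')\,dz'$ has a unique minimizer $z_x$, the median or mean of $\nu_x$. The ratios $\nu_{x+1}/\nu_x$ are strictly increasing, so $z_1<\cdots<z_N$.

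After division by $K^p$, both the true and the empirical task risk of $f$ equal $\sum_x\pi_xL_x(f(x)/K)+o_P(1)$, uniformly in $f$, by the Glivenko–Cantelli theorem. On $S$, thresholding produces exactly the non-decreasing maps $[N]\to[K]$. These include $x\mapsto\lceil Kz_x\rceil$, so $\mathcal E\,\mathbb 1_S=o_P(1)$.

Off $S$, either $\mathcal E=1$ or some learned classifier has $\hat f(x)\ge\hat f(x+1)$ for some $x$. By compactness, $\mathcal E\ge c$ there for large $K$. ∎

### Proof of Theorem 1

Exchanging two biases that are out of order does not increase an AT loss, because $\varphi$ is non-increasing (cf. Li and Lin, 2007, Theorem 2). Thus, up to a constant,

$$R(a)=\sum_{k\in I}\min_\beta\Bigl\{\sum_{Y_i\le k}\varphi(\beta-a_{X_i})+\sum_{Y_i>k}\varphi(a_{X_i}-\beta)\Bigr\}.$$

Work on the event of Lemma 2. At $a=0$ this sum is at most $nK\varphi(0)$. By (c1), each term with $K/4\le k\le3K/4$ is at least $cn\varphi(-\rho(a)/2)$. Hence minimizers exist and satisfy $\rho(a)\le C$.

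Let $a$ be a minimizer, with optimal biases $b_k$. Stationarity in $b_k$ gives

$$\sum_{Y_i\le k}g(b_k-a_{X_i})=\sum_{Y_i>k}g(a_{X_i}-b_k).$$

On one of the two sides all arguments are at least $-\rho(a)/2$, so both sides are at most $Cn$. Therefore

$$G_k(x):=\hat F_x(k)g(b_k-a_x)-\{1-\hat F_x(k)\}g(a_x-b_k)$$

satisfies $|G_k(x)|\le C$. Stationarity in $a_x$ gives $\sum_{k\in I}G_k(x)=0$.

Suppose $a_x\ge a_{x+1}$. Whenever $\hat F_x(k)\ge\hat F_{x+1}(k)$, monotonicity of $g$ and $g(u)+g(-u)\ge g_0$ give

$$G_k(x)-G_k(x+1)\ge g_0\{\hat F_x(k)-\hat F_{x+1}(k)\}.$$

By (c2), the difference in braces is at least $c$ for $K/4\le k\le3K/4$, and is negative for at most $C_\epsilon K/n$ indices. Summing gives $0\ge cK-C_\epsilon K/n$, which is false for large $n$. Since $\epsilon$ is arbitrary, $\Pr(S)\to1$. ∎

### Proof of Theorem 2

For IT-N, $R=\sum_{k=1}^{K-1}R_k$ with

$$R_k(a)=\inf_\beta\sum_x\{n_{x,k}\varphi(\beta-a_x)+n_{x,k+1}\varphi(a_x-\beta)\}.$$

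If $n_kn_{k+1}=0$, then $R_k$ is constant. Otherwise the infimum is attained.

**Step 1: if $n=O(K)$, then $\limsup\Pr(S)\le1/2$.** A *run* is a maximal interval $J=\{u,\ldots,v\}$ of observed labels. Reversing it replaces each $Y_i\in J$ by $u+v-Y_i$. Let $\sigma$ reverse all runs. Substituting $-\beta$ for $\beta$ shows that $\sigma$ changes $R(a)$ into $R(-a)$ plus a constant. Hence $S$ and $\sigma S$ are disjoint.

Condition on the sample up to reversals of individual runs. The likelihood factorizes over runs, so the orientations of the runs of length at least two are independent. By (2), their log-odds satisfy $|\delta_J|\le CM|J|^2/K$. The Kullback–Leibler divergence between this conditional law and its image under $\sigma$ is

$$\sum_J\delta_J\tanh(\delta_J/2)\le CM^2\max_J|J|^4/K.$$

Each label is unobserved with probability bounded away from zero. Negative association and a union bound give $\max_J|J|=O_P(\log K)$. Chernoff's bound gives $M=O_P(\log K)$. So the divergence tends to zero in probability, and Pinsker's inequality gives $\Pr(S)-\Pr(\sigma S)\to0$. This proves the claim.

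**Step 2: the gradient.** If $n_kn_{k+1}>0$, let $\beta_k$ be optimal at $a=0$ and put

$$h_k=n_kg(\beta_k)=n_{k+1}g(-\beta_k).$$

Otherwise put $h_k=0$, and set $h_0=h_K=0$. Let $\hat r_y=(n_{x,y}/n_y)_x$, with $\hat r_y=0$ for an unobserved label. Then

$$T=\sum_{k=1}^{K-1}h_k(\hat r_{k+1}-\hat r_k)=\sum_{y=1}^K(h_{y-1}-h_y)\hat r_y.\tag{3}$$

For the logistic loss and $N=2$, $T_2$ is the numerator of the statistic of Mantel and Haenszel (1959), applied to overlapping tables of adjacent labels.

Considering the sign of $\beta_k$ shows that $h_k/g_0$ lies between $n_k$ and $n_{k+1}$. If $n_{k+1}/n_k\to1$, then $\beta_k\to0$, and $g'(0)<0$ gives $\beta_k=O(|n_{k+1}-n_k|/n_k)$. Since $h_k(1/n_k+1/n_{k+1})=g(\beta_k)+g(-\beta_k)=2g_0+o(\beta_k)$, in this limit

$$h_k=\tfrac12g_0(n_k+n_{k+1})+o(|n_{k+1}-n_k|).\tag{4}$$

**Step 3: the law of $T$ when $\lambda\to\infty$.** Condition on $\mathbf Y=(Y_i)_i$. The $X_i$ are then independent with laws $r^K(Y_i)$, where $r^K(y)=(\Pr(X=x\mid Y=y))_x$. From (1), uniformly in $y$,

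$$r^K(y)=r(y/K)+o(1),\qquad K\{r^K(y+1)-r^K(y)\}=\Omega(y/K)\theta+o(1).$$

Because $h_k/g_0$ lies between $n_k$ and $n_{k+1}$, we have $\mathbb E|h_k/(g_0\lambda)-\nu(k/K)|\to0$ uniformly in $k$. Put $U_y=(h_y-h_{y-1})^2/n_y$, with $U_y=0$ if $n_y=0$. The two forms of (3) give

$$\mathbb E[T\mid\mathbf Y]=g_0\lambda\{\Sigma\theta+o_P(1)\},\qquad \operatorname{Cov}(T\mid\mathbf Y)=\sum_yU_y\{\Omega(y/K)+o(1)\}.$$

For $1<y<K$ we have $|h_y-h_{y-1}|\le g_0(|n_{y+1}-n_y|+|n_y-n_{y-1}|)$. For each fixed $j$, binomial moment bounds and (2) give

$$\mathbb E|n_y-\mathbb En_y|^j=O(\lambda^{j/2}),\qquad \mathbb E[n_y^{-j};n_y>0]=O(\lambda^{-j}),\qquad |\mathbb En_{y+1}-\mathbb En_y|=O(\lambda/K).$$

By the Cauchy–Schwarz inequality,

$$(\mathbb EU_y^3)^{1/3}=O(1+\lambda/K^2)\quad(1<y<K),\qquad \mathbb EU_1+\mathbb EU_K=O(\lambda).\tag{5}$$

In particular $\mathbb E\sum_yU_y=O(K+\lambda)$. Chebyshev's inequality yields

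$$T/(g_0\lambda)\to\Sigma\theta\ \text{ in probability}\qquad\text{if }n/K^{3/2}\to\infty.\tag{6}$$

Now let $n/K^{3/2}\to\gamma\in[0,\infty)$, so that $\lambda=O(\sqrt K)$. Take any sequences of labels $1<y,y'<K$ with $|y-y'|\ge3$. By (4),

$$h_y-h_{y-1}=\tfrac12g_0(n_{y+1}-n_{y-1})+o_P(\sqrt\lambda).$$

The standardized counts of finitely many distinct labels converge to independent standard normal variables, since their means diverge and their cell probabilities vanish. So $(U_y,U_{y'})$ converges to two independent copies of $g_0^2\chi_1^2/2$.

By the third moments in (5), $\mathbb EU_y\to g_0^2/2$ and $\operatorname{Cov}(U_y,U_{y'})\to0$. The convergence is uniform because the sequences were arbitrary. Chebyshev's inequality now gives $\operatorname{Cov}(T\mid\mathbf Y)/K\to g_0^2\Gamma/2$ in probability.

Each observation contributes to (3) a vector of norm at most $\max_y\sqrt{U_y}$, which is $o_P(\sqrt K)$ by (5). Lindeberg's theorem, applied conditionally, gives

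$$T/(g_0\sqrt K)\Rightarrow\mathcal N(\gamma\Sigma\theta,\Gamma/2).\tag{7}$$

**Step 4: proof of (a3) and of necessity in (a1).** If $n/K^{3/2}\not\to\infty$, some subsequence falls under Step 1 or under (7). The limit in (7) has full support on vectors with sum zero. So all $T_{>x}$ are negative with probability bounded away from zero, and Lemmas 4 and 1 give inconsistency. If $N=2$ and $\gamma=0$, that probability tends to $1/2$. Together with Step 1, this proves (a3).

**Step 5: proof of (a2) and of sufficiency in (a1).** Here $\lambda/\log K\to\infty$. Chernoff's bound gives $n_{x,y}=\lambda\{\pi_x\nu_x(y/K)+o_P(1)\}$ uniformly in $x$ and $y$.

Consider $\|a\|\le K^{-1/2}$. For each fixed $\delta>0$, the $\beta$-derivative of the objective defining $R_k(a)$ is whp negative at $-\delta$ and positive at $\delta$, for all $k$ and all such $a$. The optimal $\beta$ therefore tends to zero uniformly. The implicit function theorem gives

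$$\nabla^2R_k(a)=\operatorname{diag}(\omega)-\frac{\omega\omega^\top}{\sum_x\omega_x},\qquad \omega_x=n_{x,k}\varphi''(\beta-a_x)+n_{x,k+1}\varphi''(a_x-\beta).$$

Summing over $k$ gives $\nabla^2R(a)=2n\varphi''(0)\{\Sigma+o_P(1)\}$, uniformly on this ball. With $\kappa=g_0/\{2\varphi''(0)\}$, it follows that

$$\frac K{\kappa g_0\lambda}\{R(\kappa u/K)-R(0)\}=-\Bigl\langle\frac T{g_0\lambda},u\Bigr\rangle+\frac12u^\top\Sigma u+o_P(1),$$

uniformly on bounded sets of $u$.

Restrict to vectors with sum zero, and put $u^*=\Sigma^+T/(g_0\lambda)$. This is $O_P(1)$ by (6) or (7). On a sphere of any fixed radius around $u^*$, the left side whp exceeds its value at $u^*$. By convexity, minimizers exist and all lie inside that sphere, as in Hjort and Pollard (1993). Hence $K\hat a/\kappa=u^*+o_P(1)$, which gives (a2). For $\gamma=\infty$ the limit is the strictly increasing vector $\theta$, so $\Pr(S)\to1$. ∎

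### Proof of Theorem 3

**Optimality conditions.** Assume (c1). For ordered biases and $k=\lfloor K/2\rfloor$, the loss of observation $i$ is at least $\varphi(b_k-a_{X_i})$ if $Y_i\le k$, and at least $\varphi(a_{X_i}-b_k)$ otherwise. Thus $R(a)\ge cn\varphi(-\rho(a)/2)$, while $R(0)\le2n\varphi(0)$. So minimizers exist and satisfy $\rho(a)\le C$.

Fix any $a$. We may take $b_k=-\infty$ for $k<y_-$ and $b_k=+\infty$ for $k\ge y_+$, including the indices $0$ and $K$. The biases with $k\in I$ have finite optimal values, since the risk diverges as $b_{y_-}\to-\infty$ or $b_{y_+-1}\to\infty$. With these biases define, for $y_-\le y\le y_+$,

$$V(t,y)=g(b_y-t)-g(t-b_{y-1}),\qquad v_i=V(a_{X_i},Y_i),\qquad Q_y=\sum_{Y_i\le y}v_i,$$

and put $Q_{y_--1}=0$. The function $V$ is the derivative of the loss in $t$. It is non-decreasing in $t$ and non-increasing in $y$.

Lowering all biases with index below $y$ preserves the order. Raising them slightly does so too if $b_{y-1}<b_y$. Optimality therefore gives the two equivalent inequalities

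$$Q_{y-1}\ge\sum_{Y_i=y}g(a_{X_i}-b_{y-1}),\qquad Q_y\ge\sum_{Y_i=y}g(b_y-a_{X_i}),\tag{8}$$

with equality if $b_{y-1}<b_y$. In particular $Q_{y_+}=0$.

Let $s(\Lambda)=\sup\{s\ge0:g(-s)\le\Lambda g(s)\}$. This is finite, and tends to $0$ as $\Lambda\downarrow1$. We claim that

$$\max_{k\in I}|b_k|\le\|a\|_\infty+s(\Lambda).\tag{9}$$

Put $\beta=b_{y_-}$, and let $y$ be the first label with $b_y>\beta$. Equality in (8) reads

$$\sum_{Y_i<y}g(\beta-a_{X_i})=\sum_{y_-<Y_i\le y}g(a_{X_i}-\beta).$$

The right side has at most $\Lambda$ times as many terms as the left. Hence $g(\beta+\|a\|_\infty)\le\Lambda g(-\beta-\|a\|_\infty)$, and so $\beta\ge-\|a\|_\infty-s(\Lambda)$. The upper bound on $b_{y_+-1}$ is symmetric, and the order gives (9).

**Proof of (b1).** Work on the event of Lemma 2. Suppose a minimizer has $a_x\ge a_{x+1}$, and translate it so that $a_x=0$. Stationarity in $a$ says that the $v_i$ sum to zero in each group. Put

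$$u_i=V(0,Y_i),\qquad D_k=V(0,k)-V(0,k+1)\ge0,\qquad W=\sum_{k\in I}D_k\mu_k.$$

*First, $W$ is bounded.* The mean of $u_i$ over group $x'$ is $V(0,y_+)+\sum_{k\in I}D_k\hat F_{x'}(k)$. It is zero for group $x$ and non-negative for group $x+1$. Thus

$$\sum_{k\in I}D_k\,n\{\hat F_x(k)-\hat F_{x+1}(k)\}\le0.\tag{10}$$

By (9) and (c3), $\sum_kD_k=g(b_{y_-})+g(-b_{y_+-1})\le C_\epsilon$. Inserting (c2) into (10) gives $W\le C_\epsilon$.

*Second, $W$ bounds the counts of the middle labels.* If $y_0$ is a sample median, then $W=\sum_i|u_i-V(0,y_0)|$. Group $x$ has mean zero and at least $cn$ members, so $n|V(0,y_0)|\le CW$ and $\sum_i|u_i|\le CW$.

Within any group, $v_i-u_i$ has constant sign. The sum of $|v_i-u_i|$ over the group therefore equals the absolute value of its sum of $u_i$. Hence

$$\sum_i|v_i|\le CW.\tag{11}$$

By (c1), (11) and monotonicity in $y$, we have $|V(a_{x'},y)|\le C_\epsilon/n$ for all $x'$ and all $K/4\le y\le3K/4$. The order of the biases gives

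$$V(t,y+1)\le g(b_y-t)-g(t-b_y)\le V(t,y).$$

The middle expression is a monotone function of $b_y-t$ that vanishes only at $0$. Therefore $b_y-a_{x'}\to0$, uniformly over $x'$ and $K/3\le y\le2K/3$. In particular $\|a\|_\infty\to0$. Now (8) and (11) give

$$\max_{K/3\le y\le2K/3}n_y\le CW.\tag{12}$$

*Third, such small counts are unlikely.* Along a subsequence, either $\liminf\log n/\log K\ge1$ or the sequence is sparse. In the first case, (d1) applies for every $j$, so (12) whp contradicts $W\le C_\epsilon$.

In the sparse case, (d3) and (9) give $\max_{k\in I}|b_k|=o_P(1)$. Hence $D_{y_-}$ and $D_{y_+-1}$ tend to $g_0$, and the sum of the other $D_k$ tends to zero. The extreme labels are each observed once whp. So at these two indices $\mu_k=1$ and $n|\hat F_x(k)-\hat F_{x+1}(k)|\le C$. Using (c2) only at the other indices, (10) gives $W\le C+o_P(1)$.

The left side of (12) is then whp smaller than an integer $j\ge2$ that depends neither on $\epsilon$ nor on the sequence $n(K)$. Take $\eta=1/(2j)$. If $n\ge K^{1-\eta}$, then $K\lambda^j\ge\sqrt K$, and (d1) again gives a contradiction whp.

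In both cases $\limsup\Pr(S^c)\le\epsilon$, which proves (b1).

**The gradient for a sparse sequence.** Now take $a=0$, so that $v_i=V(0,Y_i)$. By (9) and (d3), the biases with index in $I$ tend to zero uniformly in probability. Thus $v_i\to g_0$ for the lowest observation, $v_i\to-g_0$ for the highest, and $v_i\to0$ uniformly over the others.

Let $y^*$ be the first label with $b_{y^*}\ge0$. Then $V(0,y)\ge0$ for $y<y^*$ and $V(0,y)\le0$ for $y>y^*$. So $Q$ rises from zero and then falls to zero, with its maximum at $y^*-1$ or $y^*$. Since $b_{y^*-1}<0\le b_{y^*}$, equality holds in (8) at $y^*$. Therefore

$$0\le Q_k\le g_0M,\qquad \sum_i|v_i|\le2g_0M=O_P(1).\tag{13}$$

Fix $x<N$. Put $\xi_i=\mathbb 1(X_i>x)$, and let $\xi_-$ and $\xi_+$ be its values at the lowest and highest observations. The function $\tau(y)=\Pr(X>x\mid Y=y)$ is increasing, and $\tau(y_+)-\tau(y_-)\to\Delta_x$ in probability. Summation by parts gives

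$$T_{>x}=-\sum_iv_i\xi_i=-\sum_iv_i\{\xi_i-\tau(Y_i)\}+\sum_{k\in I}Q_k\{\tau(k+1)-\tau(k)\}.$$

The $v_i$ depend only on $\mathbf Y$. Given $\mathbf Y$, the non-extreme terms of the centered sum have total variance $o_P(1)$, by (13) and their uniform smallness. Hence

$$\frac{T_{>x}}{g_0}=\xi_+-\xi_--\Delta_x+\sum_{k\in I}\frac{Q_k}{g_0}\{\tau(k+1)-\tau(k)\}+o_P(1).\tag{14}$$

**Proof of (b2).** If the condition fails, then $K\lambda^{m+1}=O(1)$ along a subsequence, which is sparse. By (d2), $M\le m$ with probability bounded away from zero. Given $\mathbf Y$, with probability at least $c$ the lowest observation belongs to group $N$ and the highest to group $1$. On these events, (13) and (14) give

$$T_{>x}/g_0\le-1+(m-1)\Delta+o_P(1)\qquad\text{for all }x<N.$$

Since $(m-1)\Delta<1$, Lemmas 4 and 1 give inconsistency.

**Proof of (b3).** By (b1) and (b2), it remains to treat a sparse sequence with $K\lambda^{m+1}\to\infty$. Fix $\delta\in(0,1/2)$. By (d1), whp there are labels with $n_y\ge m+1$ both below $\delta K$ and above $(1-\delta)K$. By (d3), they lie in $I$.

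At these labels (8) gives $Q_y\ge(m+1)g_0-o_P(1)$. As $Q$ is unimodal, the same bound holds between them. Using $Q\ge0$ elsewhere and letting $\delta\to0$ in (14), we obtain

$$T_2/g_0\ge-1+m\Delta-o_P(1).$$

Because $1/\Delta$ is not an integer, $m\Delta>1$. So $T_2>0$ whp, and Lemmas 4 and 1 give consistency. ∎
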